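# A frequency-marching approach for linear regression without correspondences in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression without correspondences one is given $m$ feature vectors in $\mathbb R^n$ and their $m$ responses in an unknown order. Existing algorithms with a guarantee for fully shuffled random data either take time exponential in $n$ or need exponentially small noise. We show that both restrictions disappear when the eigenvalues of the feature covariance decay like $j^{-\alpha}$ with $\alpha>2$. Our method correlates power sums of high degree, and alternates between taking gradient steps and doubling the degree. It works in every dimension, covers non-Gaussian features of unknown covariance, and needs only a polylogarithmic signal-to-noise ratio. It costs essentially one least-squares fit. Its error is minimax optimal up to logarithms, and for $n$ up to $m/\log^6m$ it recovers the permutation at the optimal noise exponent. We also prove that $2$ is the exact threshold. For $\alpha<2$ and large $n$, no estimator achieves any polynomial rate, even from noiseless data.

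**Index Terms:** linear regression without correspondences, shuffled linear regression, unlabeled sensing, power sums, frequency marching, minimax rates

## 1 Introduction

Linear regression is routinely applied to data with very many features. It succeeds because the variance of such data is spread unevenly over the directions of the feature space. A standard model is that the $j$th eigenvalue of the covariance is of order $j^{-\alpha}$. For example, Brownian paths have $\alpha=2$, and smoother signals have larger $\alpha$. In ordinary regression every $\alpha>0$ gives a polynomial rate of convergence, whose exponent is continuous in $\alpha$. This paper determines what happens when the responses are detached from their samples.

### 1.1 Shuffled Regression in High Dimensions

Let $A=[a_1,\dots,a_m]^\top\in\mathbb R^{m\times n}$ have independent, identically distributed, centered rows with covariance $\Sigma\succ0$. Write $\|x\|_\Sigma^2=x^\top\Sigma x$, so that $\|x-\xi^*\|_\Sigma^2$ is the excess prediction error of $x$ when the true regression vector is $\xi^*$.

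**Problem 1.** *We observe $A$ and $y=(\Pi^*)^\top(A\xi^*+\varepsilon)$, where $\Pi^*$ is an arbitrary unknown permutation matrix and $\varepsilon$ is noise of level $\sigma$. Determine how small $\|\hat\xi-\xi^*\|_\Sigma$ can be made, and attain this error in time polynomial in both $m$ and $n$.*

Applications include record linkage, tracking and header-free communication; see [1]–[3].

### 1.2 Prior Art

For generic noiseless data, $m\ge2n$ samples determine every $\xi^*$ [2], and $m>n$ samples determine a generic $\xi^*$ [1]. With noise, least squares over all permutations is NP-hard in the worst case [3], and the approximation scheme of [4] takes time $m^{O(n)}$. Lattice reduction runs in polynomial time, but requires zero or exponentially small noise [4], [5]. Other efficient methods assume that few responses are shuffled [6], or that each sample has many responses [7].

Tsakiris, Peng, Conca, Kneip, Shi and Choi [1] eliminate the permutation by equating the first $n$ power sums of $Ax$ and $y$, equations that also underlie [8]. They prove that this system has at most $n!$ roots, and use the best root to initialize alternating minimization. The method is fast in $m$, but the factorial confines it to $n\le6$, and its error rate under noise was left open. One more power sum makes the noiseless root unique [9].

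Later work treats isotropic Gaussian designs. Lufkin, Wu and Xu [10] show that the signal-to-noise ratio (SNR) needed to recover $\Pi^*$ is $m^{4+o(1)}$ when $n=o(m)$. They point out that no polynomial-time algorithm is known for growing $n$ and positive noise. The work closest to ours is that of Gong, Wu and Xu [11]. They maximize a correlation of Hermite moments over a net, and estimate $\xi^*$ in time $m^{1+o(1)}$ when $n=o(\log m/\log\log m)$. For larger $n$ they give a test of dependence that costs $m^{1+o(1)}n^{\Theta(n)}$.

Some assumption on the data appears to be necessary. There is low-degree evidence that the isotropic problem is computationally hard [12], and distribution-free learning from one fully shuffled sample is impossible [13].

### 1.3 Contributions

We solve Problem 1 for power-law spectra with $\alpha\ne2$, up to logarithmic factors.

For $\alpha>2$ we give an estimator that costs $O(mn\min\{m,n\})+m^{1+o(1)}$ operations. Its error is essentially that of ordinary regression with $\min\{m,1/\sigma\}$ correctly matched samples (Theorem 1), and no estimator does better (Theorem 3). Followed by alternating minimization, it recovers $\Pi^*$ at SNR $m^{4+o(1)}$ (Theorem 2). To our knowledge, this is the first polynomial-time guarantee for fully shuffled scalar responses and independent Gaussian samples that allows both inverse-polynomial noise and a dimension polynomial in $m$.

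For $\alpha<2$ we show that the error decays at best like a power of $1/\log m$ (Theorem 4). Thus shuffling creates a discontinuity that ordinary regression does not have. From noiseless data in high dimension, the optimal squared error is $m^{-\alpha+o(1)}$ for $\alpha>2$ and $m^{o(1)}$ for $\alpha<2$.

Several ingredients come from earlier work. Eliminating $\Pi^*$ by power sums and finishing by alternating minimization follow [1]. Our score is a trigonometric counterpart of the statistic in [11]. Raising the resolution gradually is known in cryo-electron microscopy as frequency marching [14]. Lemma 1 rests on a known property of random sections of ellipsoids [15]. Lemma 6 is a truncated form of the cycle expansion used for broken samples [16], [17].

## 2 Theoretical Contributions

The method of [1] fixes $n$ power sums and solves for all $n$ unknowns at once. We let the number of power sums and the number of unknowns grow together. This raises two questions:

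1. Does an estimate at one resolution always lie in the basin of attraction of the next?
2. When it does not, could a different method succeed?

We state our assumptions in §2.1 and construct the estimator in §2.2. The answers are in §2.3 and the proofs in §2.4. The standard facts that we use are collected in Appendices A and B.

### 2.1 Regular Designs and Spectral Decay

We need a quantitative substitute for genericity.

**Definition 1.** A centered random vector $a$ with covariance $\Sigma$ is *$L$-regular* if, for every $x\neq0$,
$$
\mathbb E\exp\Big(\frac{(a^\top x)^2}{L^2\|x\|_\Sigma^2}\Big)\le2,\qquad \big|\mathbb E\,e^{\mathrm i a^\top x}\big|\le L\,e^{-\|x\|_\Sigma/L}.\tag{1}
$$

The first condition says that $a$ is sub-Gaussian. The second says that its marginals are smooth.

**Example 1.** Every centered Gaussian vector is $2$-regular. More generally, take any centered vector satisfying the first condition, possibly a discrete one, and add $\eta$ times an independent Gaussian vector of the same covariance. The sum is regular, with a constant that depends on $\eta>0$ but not on $n$.

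Throughout, the rows of $A$ are $L$-regular. The $\varepsilon_i$ are i.i.d. and independent of $A$, with $\mathbb E\varepsilon_i^2\le\sigma^2$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma$ and the vector $\xi^*$ satisfy
$$
\lambda_j\le j^{-\alpha},\qquad \|\xi^*\|\le R,\qquad 1\le\|\xi^*\|_\Sigma\le2 .\tag{2}
$$
Here $\|\cdot\|$ is the Euclidean norm. The last condition fixes the scale, so that noise of level $\sigma$ corresponds to an SNR of order $\sigma^{-2}$. We put
$$
m_\sigma=\min\{m,1/\sigma\}.
$$

Positive constants $c,C$ depend only on $\alpha,L,R$, and $m$ is large in terms of these parameters. The symbol $o(\cdot)$ and the phrase *with high probability* refer to $m\to\infty$. They are uniform in $n$, $\sigma$, $\xi^*$ and the distributions.

### 2.2 Eliminating $\Pi^*$ via Power Sums of High Degree

Let $p_\omega(\zeta)=\sum_j\zeta_j^\omega$. The number $p_\omega(e^{\mathrm iy})$, with the exponential taken entrywise, does not depend on $\Pi^*$. Set
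$$
\bar k=\lfloor m/\log^6m\rfloor,\qquad m'=m-\bar k,\qquad K_0=\lceil\log m\,\log\log m\rceil .
$$
For an integer $K\ge K_0$ define
$$
N=N(K)=\min\{K,\lfloor m/\log m\rfloor\},\qquad k=k(K)=\min\big\{n,\lceil(NK^2)^{1/(\alpha+1)}\rceil\big\}.\tag{3}
$$
At stage $K$ we use the $N$ degrees $\Omega_K=\{K,\dots,K+N-1\}$ to fit $k$ unknowns.

The first $\bar k$ rows supply the search spaces $V_k=\operatorname{Span}(a_1,\dots,a_k)$. The other rows form a matrix $A'$, which enters the *score*
$$
T_K(x)=\frac1{m'N}\operatorname{Re}\sum_{\omega\in\Omega_K}p_\omega(e^{\mathrm iA'x})\,\overline{p_\omega(e^{\mathrm iy})}
=\frac1{m'}\sum_{i>\bar k}\sum_{j=1}^m\kappa(a_i^\top x-z_j).\tag{4}
$$
Here $z=A\xi^*+\varepsilon$ is the unshuffled response vector and $\kappa(t)=N^{-1}\sum_{\omega\in\Omega_K}\cos\omega t$.

**Example 2.** Let the rows and the noise be Gaussian. The terms of (4) with $i\ne j$ have negligible mean. Those with $i=j$ contribute
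$$
\frac1N\sum_{\omega\in\Omega_K}\exp\Big(-\frac{\omega^2}2\big(\|x-\xi^*\|_\Sigma^2+\sigma^2\big)\Big)
$$
to the mean, which is a peak of width $1/K$ around $\xi^*$. Under (2), locating $\xi^*$ to this accuracy takes about $K^{2/\alpha}$ coordinates, and there are up to $K$ power sums with which to do it. The power sums outnumber the coordinates exactly when $\alpha>2$.

Let $B_k=[a_1,\dots,a_k]$, $\hat\Sigma=A'^\top A'/m'$ and $\Gamma_K=N^{-1}\sum_{\omega\in\Omega_K}\omega^2$. One preconditioned gradient step is
$$
F_K(x)=x+\Gamma_K^{-1}B_k(B_k^\top\hat\Sigma B_k)^{-1}B_k^\top\,\nabla T_K(x).\tag{5}
$$
Let $\mathcal K$ consist of those $K\in\{K_0,2K_0,4K_0,\dots\}$ for which
$$
8\sigma K\le1,\qquad k(K)\le\bar k,\qquad K\le m^{\alpha+1}.\tag{6}
$$

To define the estimator, choose a $\hat\Sigma$-orthonormal basis of $V_{k(K_0)}$. Let $\mathcal G$ be the set of points of the corresponding cubic grid of mesh $K_0^{-2}$ that satisfy $3/4\le\|x\|_{\hat\Sigma}\le5/2$. Start from a maximizer of $T_{K_0}$ on $\mathcal G$. For each $K\in\mathcal K$ in increasing order, apply $F_K$ a total of $\lceil\log m\rceil$ times. The result is $\hat\xi$. It depends only on $A$, $y$, $\alpha$ and $\sigma$.

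### 2.3 Main Results

#### 2.3.1 Fast decay

**Theorem 1.** *Let $\alpha>2$ and $0\le\sigma\le(\log m)^{-3/2}$, and let $n$ be arbitrary. With high probability,*
$$
\|\hat\xi-\xi^*\|_\Sigma^2\le(\log m)^{6\alpha+5}\left[\min\Big\{\frac{n\sigma^2}{m_\sigma},\Big(\frac{\sigma^2}{m_\sigma}\Big)^{\frac\alpha{\alpha+1}}\Big\}+m^{-\alpha}\right].
$$
*The estimator can be computed in $O(mn\min\{m,n\})+m^{1+o(1)}$ operations.*

For $\sigma\le1/m$ this is, up to logarithms, the rate of regression with known correspondences. For $\sigma\gg1/m$ the noise exceeds the typical spacing of the responses, and the estimator succeeds without matching them.

When the noise is small enough, the matching can be found as well. A round of *alternating minimization* minimizes $\|\Pi y-Ax\|$ first over $\Pi$, by sorting, and then over $x$.

**Theorem 2.** *Let $\alpha>2$ and $n\le m/\log^6m$. Suppose that $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma\le m^{-2-\delta}$ for a fixed $\delta>0$. With high probability, $\lceil2\log m\rceil$ rounds of alternating minimization started at $\hat\xi$ return $\Pi^*$ and the least-squares estimator of the unshuffled data.*

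For Gaussian designs the exponent $2$ in the condition on $\sigma$ cannot be lowered, even if $\xi^*$ is known [10].

Our lower bounds hold in the *Gaussian model*. There the rows are $\mathcal N(0,\Sigma)$ with $\lambda_j=j^{-\alpha}$, the noise is $\mathcal N(0,\sigma^2)$, the permutation is uniform and independent of the rest, and $R\ge2$. The estimator may know $\Sigma$ and $\sigma$, and may use unlimited time.

**Theorem 3.** *In the Gaussian model, let $\alpha>2$, $0\le\sigma\le1$ and $n\ge Cm_\sigma\log m$. For every estimator $\tilde\xi$ there is a $\xi^*$ satisfying (2) such that, with probability at least $1/3$,*
$$
\|\tilde\xi-\xi^*\|_\Sigma^2\ge c\left[\Big(\frac{\sigma^2}{m_\sigma\log m}\Big)^{\frac\alpha{\alpha+1}}+m^{-\alpha}\right].
$$

#### 2.3.2 Slow decay

**Theorem 4.** *In the Gaussian model, let $0<\alpha<2$, $0\le\sigma\le1$ and $n\ge Cm_\sigma\log m+8(\log m)^{4/(2-\alpha)}$. For every estimator $\tilde\xi$ there is a $\xi^*$ satisfying (2) such that, with high probability,*
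$$
\|\tilde\xi-\xi^*\|_\Sigma\ge(\log m)^{-4/(2-\alpha)}.
$$

The theorem includes $\sigma=0$. It also applies when $n\ll m$, as long as $n$ exceeds a power of $\log m$ and the SNR is below $cn^2/\log^2m$.

To compare the two regimes, take the Gaussian model with $\sigma=m^{-\gamma}$, $\gamma>0$, and $n\ge m^2$. By Theorems 1, 3 and 4, the minimax squared error, in probability, is $m^{-e+o(1)}$ with
$$
e=\begin{cases}\min\Big\{\alpha,\ \dfrac{\alpha}{\alpha+1}\big(2\gamma+\min\{\gamma,1\}\big)\Big\},&\alpha>2,\\[2mm]0,&\alpha<2.\end{cases}
$$
With known correspondences there is no such jump. For every $\alpha>0$, least squares on the leading $k\le m/2$ eigendirections has squared error $O(k^{-\alpha}+k\sigma^2/m)$.

### 2.4 Proofs

We work in whitened coordinates. Put $g_i=\Sigma^{-1/2}a_i$, $G=A\Sigma^{-1/2}$ and $\theta=\Sigma^{1/2}\xi^*$, and replace each candidate $x$ by $\Sigma^{1/2}x$. Then $a_i^\top x$ becomes $g_i^\top x$, and $\|\cdot\|_\Sigma$ becomes the Euclidean norm. We keep the names $V_k$, $T_K$ and $F_K$.

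Let $P_k$ be the orthogonal projector onto $V_k$, and let $\hat C=\frac1{m'}\sum_{i>\bar k}g_ig_i^\top$. The step (5) becomes
$$
F_K(x)=x+\Gamma_K^{-1}H_k\nabla T_K(x),\qquad H_k=(P_k\hat CP_k)^{+},
$$
where $+$ denotes the pseudoinverse. Write $\varphi(w)=\mathbb E e^{\mathrm ig^\top w}$. By (1) and the choice of $K_0$,
$$
|\varphi(w)|\le m^{-10}\quad\text{whenever }\|w\|\ge K_0/3.\tag{7}
$$
Since $\varphi$ is integrable, $g$ has a density. In particular, any $n$ or fewer rows are almost surely linearly independent.

#### 2.4.1 The search spaces

In §§2.4.1–2.4.4 we assume the hypotheses of Theorem 1. Then $K_0\in\mathcal K$, the function $k(K)$ is nondecreasing, and $k(K)\le K$. Moreover,
$$
\sum_{K\in\mathcal K}\sqrt{k/N}\,\log K=o(1).\tag{8}
$$
Indeed, if $N=K$ then $k/N\le2K^{-(\alpha-2)/(\alpha+1)}$. These terms have sum $o(1)$, because $\alpha>2$ and $K_0\to\infty$. There are $O(\log m)$ other terms, and each has $k/N\le2\log^{-5}m$ and $\log K=O(\log m)$.

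**Lemma 1.** *With high probability, for all $K\in\mathcal K$,*
$$
\|P_k\hat CP_k-P_k\|=o(1),\qquad\|H_k-P_k\|=o(1),\qquad\|\theta-P_k\theta\|\le\frac CK\sqrt{\frac kN}.
$$

*Proof.* Condition on the first $\bar k$ rows, and apply Proposition A1 in $V_{\min\{n,\bar k\}}$ with $t=\sqrt{\bar k}$. This gives the first estimate for all $k$ at once, and the second follows from it.

The third estimate is trivial if $k=n$, so let $k<n$. In the original coordinates, let $w$ be the component of $\xi^*$ orthogonal to $a_1,\dots,a_k$. Then $\|w\|\le R$ and $\|\theta-P_k\theta\|\le\|w\|_\Sigma$.

If $\|w\|_\Sigma\ge Rr$ for some $r>0$, then $\Sigma^{1/2}w/\|w\|_\Sigma$ is orthogonal to $g_1,\dots,g_k$ and belongs to
$$
\mathcal U=\{u:\ \|u\|=1,\ u^\top\Sigma^{-1}u\le r^{-2}\}.
$$
Put $\mu_j=\min\{1,\lambda_j/r^2\}$. In the eigenbasis of $\Sigma$, every $u\in\mathcal U$ satisfies $\sum_ju_j^2/\mu_j\le2$. By Cauchy–Schwarz, the squared Gaussian width of $\mathcal U$ is at most $2\sum_j\mu_j\le Cr^{-2/\alpha}$.

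Take $r$ to be a large constant times $k^{-\alpha/2}$. Proposition A2 then gives $\|w\|_\Sigma\le Ck^{-\alpha/2}$, except with probability $2e^{-ck}$. Since $k\ge K_0^{3/(\alpha+1)}$, these probabilities have sum $o(1)$ over the possible values of $k$. Finally, $k^{\alpha+1}\ge NK^2$ by (3), so $k^{-\alpha/2}\le K^{-1}\sqrt{k/N}$. ∎

#### 2.4.2 The landscape of the score

The terms of (4) with $i=j$ have expected sum
$$
t_K(x)=\frac1N\sum_{\omega\in\Omega_K}\mathbb E\cos\big(\omega(g^\top h-\varepsilon_1)\big),\qquad h=x-\theta .
$$
We first describe $t_K$. We then show that $T_K$ and its gradient are uniformly close to $t_K$ and its gradient.

**Lemma 2.** *There is a constant $c_0\in(0,1)$ such that the following hold for every $K\in\mathcal K$.*

*(a) For all $x$, we have $1-2K^2(\|h\|^2+\sigma^2)\le t_K(x)\le1-c\min\{1,K^2\|h\|^2\}$.*

*(b) If $K\|h\|\le c_0$, then $\|h+\Gamma_K^{-1}\nabla t_K(x)\|\le\|h\|/8$.*

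*Proof.* The lower bound in (a) follows from $\cos u\ge1-u^2/2$ and $\omega\le2K$.

For the upper bound, note that $t_K(x)\le\max_\omega|\varphi(\omega h)|$. By (1), $|\varphi(w)|\le1/2$ when $\|w\|\ge L\log(2L)$. Applying $1-\cos2u\le4(1-\cos u)$ to the difference of two independent copies of $g^\top w$ gives
$$
1-|\varphi(2w)|^2\le4\big(1-|\varphi(w)|^2\big).
$$
Doubling $w$ until its norm reaches $L\log(2L)$ therefore yields $1-|\varphi(w)|\ge c\min\{1,\|w\|^2\}$.

For (b), let $v$ be a unit vector. Then
$$
v^\top\nabla t_K(x)=-\frac1N\sum_\omega\omega\,\mathbb E\big[(g^\top v)\sin(\omega g^\top h-\omega\varepsilon_1)\big].
$$
We use $|\sin(u-b)+\sin b-u\cos b|\le u^2/2$. The vector $g$ is centered, isotropic, sub-Gaussian and independent of $\varepsilon_1$. Hence the expectation equals $\omega(v^\top h)\,\mathbb E\cos(\omega\varepsilon_1)$, up to an error of at most $C\omega^2\|h\|^2$. It follows that
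$$
\|h+\Gamma_K^{-1}\nabla t_K(x)\|\le\big(2K^2\sigma^2+CK\|h\|\big)\|h\|.
$$
By (6), $2K^2\sigma^2\le1/32$, so it suffices to take $c_0$ small. ∎

**Lemma 3.** *Let $(g_i,u_i)$, $i\in S$, be at most $m$ i.i.d. pairs, where $g_i$ is distributed as above and $u_i$ is real. Let $V$ be a fixed subspace of dimension $k\le\min\{m,K\}$. Let $\psi$ be a fixed function with $|\psi|\le1$ and $|\psi'|\le2K$. For either choice $w_i=1$ or $w_i=g_i^\top v$,*
$$
\mathbb E\sup_{\substack{x,v\in V\\ \|x\|\le3,\ \|v\|\le1}}\Big|\sum_{i\in S}\Big(w_i\psi(g_i^\top x-u_i)-\mathbb E\,w_i\psi(g_i^\top x-u_i)\Big)\Big|\le C\sqrt{mk\log K}.
$$

*Proof.* Let $\bar g_i$ be the projection of $g_i$ onto $V$, and let $\bar G$ be the matrix with these rows. Put
$$
D=\sqrt m+\|\bar G\|,\qquad\Lambda=D+2K\Big(\sum_{i\in S}(1+\|\bar g_i\|)^4\Big)^{1/2}.
$$
The vector $(w_i\psi(g_i^\top x-u_i))_{i\in S}$ has norm at most $D$, and it is $\Lambda$-Lipschitz in each of $x$ and $v$. For $\eta\le D$, the set of these vectors is therefore covered by $(C\Lambda/\eta)^{2k}$ balls of radius $\eta$. Proposition A3 bounds the left-hand side by
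$$
C\,\mathbb E\Big[D\sqrt{k\log(C\Lambda/\sqrt m)}\Big].
$$
We have $\mathbb ED^2\le Cm$ by Proposition A1. Also $\mathbb E\Lambda\le CKk\sqrt m$, since $\mathbb E\|\bar g_i\|^4\le Ck^2$. The claim follows from the inequalities of Cauchy–Schwarz and Jensen. ∎

**Lemma 4.** *For a fixed $J\subset[m]$, let $\psi_J(t)=\sum_{j\in J}\kappa(t-z_j)$. Then $\mathbb E\sup_t|\psi_J(t)|\le C\sqrt{(m/N)\log N}$.*

*Proof.* We have $\psi_J=N^{-1}\operatorname{Re}\Psi$, where
$$
\Psi(t)=\sum_{j\in J}X_j(t),\qquad X_j(t)=\sum_{\omega\in\Omega_K}e^{\mathrm i\omega(t-z_j)}.
$$
The $X_j(t)$ are independent and bounded by $N$. Since $\|\theta\|\ge1$, (7) gives $|\mathbb E\Psi(t)|\le1$, and (1) gives
$$
\mathbb E|X_j(t)|^2\le\sum_{\omega,\omega'\in\Omega_K}|\varphi((\omega-\omega')\theta)|\le CN .
$$
Let $M$ be the maximum of $|\Psi|$ over $8N$ equally spaced points of a period. By Proposition A4(a) and $N\log N\le m$, we have $\mathbb EM\le C\sqrt{mN\log N}$.

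The function $e^{-\mathrm iKt}\Psi(t)$ is a trigonometric polynomial of degree less than $N$. Proposition A4(b) gives $\sup|\Psi|\le M+\frac\pi8\sup|\Psi|$, so $\sup|\Psi|\le2M$. ∎

The next lemma is the main estimate. It says that $N$ power sums control $k$ unknowns about as well as $N$ matched samples would.

**Lemma 5.** *For $K\in\mathcal K$ let*
$$
\Delta_K=\sup_{x\in V_k,\ 1/2\le\|x\|\le3}\Big(|T_K(x)-t_K(x)|+\frac1K\big\|P_k\nabla(T_K-t_K)(x)\big\|\Big).
$$
*Then $\mathbb E\Delta_K\le C\sqrt{k/N}\,\log K$.*

*Proof.* Let $\mathcal I=\{\bar k+1,\dots,m\}$. For $S\subset\mathcal I$ and $J\subset[m]\setminus S$, put
$$
U_{S,J}(x)=\sum_{i\in S}\psi_J(g_i^\top x).
$$
If $S$ is a uniformly random subset of $\mathcal I$, then distinct $i,j\in\mathcal I$ satisfy $i\in S$, $j\notin S$ with probability $1/4$. Hence
$$
m'T_K(x)=\sum_{i\in\mathcal I}\kappa(g_i^\top x-z_i)+U_{\mathcal I,[m]\setminus\mathcal I}(x)+4\,\mathbb E_S\,U_{S,\mathcal I\setminus S}(x).\tag{9}
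$$

The first sum has mean $m't_K(x)$. Condition on the first $\bar k$ rows, which fixes $V_k$. Apply Lemma 3 with $u_i=z_i$, once to $\kappa$ with $w_i=1$, and once to $\kappa'/(2K)$ with $w_i=g_i^\top v$. This sum then contributes at most $C\sqrt{(k/m)\log K}$ to $\mathbb E\Delta_K$.

It remains to bound $U_{S,J}$ for fixed $S$ and $J$. Condition on all $(g_j,\varepsilon_j)$ with $j\notin S$. This fixes both $V_k$ and $\psi_J$, and leaves the rows in $S$ i.i.d.

*The conditional mean.* The Fourier coefficients of $\psi_J$ have total modulus at most $m$. By (7), $|\varphi(\omega x)|\le m^{-10}$ for $\|x\|\ge1/2$. For a unit vector $v$, the function $f(t)=\varphi(\omega x+tv)$ has $|f''|\le1$ and $|f|\le m^{-10}$ on $[0,1]$. Taylor's formula at $t=m^{-5}$ gives $|f'(0)|\le3m^{-5}$. So the conditional mean of $U_{S,J}$ and its gradient contribute $O(m^{-4})$ to $\Delta_K$.

*The fluctuation.* Let $b=\sup|\psi_J|$. By Proposition A4(b), $|\psi_J'|\le2Kb$ and $|\psi_J''|\le4K^2b$. Apply Lemma 3 with $u_i=0$ to $\psi_J/b$ and to $\psi_J'/(2Kb)$. Then remove the conditioning using Lemma 4. The contribution to $\mathbb E\Delta_K$ is at most
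$$
\frac C{m'}\sqrt{mk\log K}\cdot\sqrt{\frac{m\log N}N}\le C\sqrt{\frac kN}\,\log K .
$$

These bounds are uniform in $S$ and $J$, so (9) proves the lemma. ∎

#### 2.4.3 Proof of Theorem 1

Let $K_*=\max\mathcal K$, $N_*=N(K_*)$ and $k_*=k(K_*)$. By Lemma 5, (8) and Markov's inequality, with high probability
$$
\max_{K\in\mathcal K}\Delta_K=o(1),\qquad\Delta_{K_*}\le\sqrt{k_*/N_*}\,\log^2m .\tag{10}
$$
We assume (10) and the conclusions of Lemma 1. The rest of the argument is deterministic.

*Initialization.* Every point of $\mathcal G$ has norm in $[1/2,3]$. By Lemma 1 and (8), $P_{k(K_0)}\theta$ is within $o(1/K_0)$ of $\theta$. Rounding it to the grid moves it by at most $\sqrt{k(K_0)}\,K_0^{-2}=o(1/K_0)$, and gives a point of $\mathcal G$.

Since $\sigma K_0=o(1)$, Lemma 2(a) shows that $t_{K_0}=1-o(1)$ at this point. By (10), the maximizer $x$ of $T_{K_0}$ also has $t_{K_0}(x)=1-o(1)$. The upper bound in Lemma 2(a) then gives $\|x-\theta\|\le c_0/K_0$.

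*One step.* Let $x\in V_k$ and $h=x-\theta$, with $\|h\|\le c_0/K$. Then $1/2\le\|x\|\le3$. Since $h=P_kh-(\theta-P_k\theta)$, we have
$$
F_K(x)-\theta=-(\theta-P_k\theta)+P_k\Big(h+\frac{\nabla t_K}{\Gamma_K}\Big)+\frac{P_k\nabla(T_K-t_K)}{\Gamma_K}+(H_k-P_k)\frac{P_k\nabla T_K}{\Gamma_K}.
$$
Use Lemma 2(b), together with $\Gamma_K\ge K^2$ and $\|H_k-P_k\|\le1/9$. This gives
$$
\|F_K(x)-\theta\|\le\tfrac14\|h\|+e_K,\qquad e_K=\|\theta-P_k\theta\|+2\Delta_K/K.\tag{11}
$$
By Lemma 1, (8) and (10), $e_K\le c_0/(4K)$. Thus $F_K(x)$ lies in $V_k$ and within $c_0/(2K)$ of $\theta$. This is the hypothesis needed for another step, either at $K$ or at $2K$. By induction, (11) holds at every step.

*The final error.* The $\lceil\log m\rceil$ steps at $K_*$ leave an error of at most $1/(mK_*)+\frac43e_{K_*}$. With $Z=N_*K_*^2$, Lemma 1, (10) and (3) give
$$
\|\hat\xi-\xi^*\|_\Sigma^2\le C\log^4m\cdot\frac{k_*}Z\le C\log^4m\cdot\min\Big\{\frac nZ,\ Z^{-\frac\alpha{\alpha+1}}\Big\}.
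$$
One of the three conditions in (6) fails at $2K_*$.

- If the first fails, then $Z\ge c\,m_\sigma/(\sigma^2\log m)$.
- If the second fails, then $8Z\ge\bar k^{\alpha+1}$, so $Z^{-\alpha/(\alpha+1)}\le Cm^{-\alpha}\log^{6\alpha}m$.
- If the third fails, then $Z\ge m^{\alpha+1}$.

Each case gives the stated bound. The operations are counted in §3.2. ∎

#### 2.4.4 Proof of Theorem 2

We may assume $\delta\le1$. Since $n\le\bar k$, the second condition in (6) never fails. Hence $K_*\ge m^{2+\delta}/16$, and §2.4.3 gives $\|\hat\xi-\xi^*\|_\Sigma\le16m^{-2-\delta}$.

Let $P$ be the projector onto the range of $G$. Put $\eta=m^{-2-\delta/2}$ and $e=Pz-z=P\varepsilon-\varepsilon$. Let $S$ be the set of indices $i$ such that $|z_i-z_j|\le m^{-5/4}$ for some $j\ne i$. The following hold with high probability.

1. The singular values of $G$ lie in $[\sqrt m/2,2\sqrt m]$, by Proposition A1.
2. We have $\|\varepsilon\|\le2\sigma\sqrt m$ and $\|e\|_\infty\le\eta$, by Gaussian tail bounds.
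3. All gaps $|z_i-z_j|$ are at least $8\eta$, and $|S|\le m^{0.8}$. Indeed, the $z_i$ have a bounded density by (1), so the expected number of pairs within distance $t$ is at most $Cm^2t$.
4. Every submatrix of $G$ with at most $m^{0.8}$ rows has norm $o(\sqrt m)$. This follows from Proposition A1 with $t=m^{0.45}$ and a union bound.

For an iterate $x$ put $w=Gx-Pz$, so that $Gx=z+e+w$. Initially $\|w\|\le m^{-3/2}$, by items 1 and 2.

Suppose that $\|w\|\le m^{-3/2}$, and let $z+d$ be the rearrangement of $z$ found by sorting. It is at least as close to $Gx$ as $z$ is, so $\|d\|^2\le2d^\top(e+w)$. Every nonzero entry of $d$ has modulus at least $8\eta$, so $2d^\top e\le\|d\|^2/4$. Therefore
$$
\|d\|\le\tfrac83\|w\|<m^{-5/4},
$$
and $d$ is supported on $S$. The least-squares step replaces $w$ by $Pd$. By items 1 and 4,
$$
\|Pd\|\le2\|G^\top d\|/\sqrt m=o(1)\|d\|\le\|w\|/3 .
$$
After $\lceil\log m\rceil$ rounds we have $\|w\|\le m^{-5/2}\le\eta$. From then on $\|d\|<8\eta$, which forces $d=0$. ∎

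#### 2.4.5 The information in a shuffled sample

We now work in the Gaussian model. In whitened eigencoordinates $G$ is standard Gaussian, and (2) reads
$$
1\le\|\theta\|\le2,\qquad\sum_jj^\alpha\theta_j^2\le R^2 .
$$
Let $\sigma>0$, and let $\mathbb P_\theta$ be the law of $(G,y)$. Put $s^2=\|\theta\|^2+\sigma^2$. Let $\mathbb Q$ be the law under which $y\sim\mathcal N(0,s^2I_m)$ is independent of $G$, and let $\mathcal L_\theta=d\mathbb P_\theta/d\mathbb Q$. Define
$$
b=4\sqrt{\log m},\qquad\mathcal E=\{\|y\|_\infty\le bs\}.
$$
The vector $y$ has the same distribution under both laws, so $\mathcal E$ fails with probability at most $2m^{-7}$ under either.

**Lemma 6.** *Suppose that $\|\theta\|=\|\theta'\|$ and $\theta^\top\theta'\ge0$. Put $\delta^2=(\sigma^2+\frac12\|\theta-\theta'\|^2)/s^2$. Then*
$$
\mathbb E_{\mathbb Q}\big[\mathcal L_\theta\mathcal L_{\theta'}1_{\mathcal E}\big]\le\min\big\{(em)^2e^{4b/\delta},\ (b/\delta)^m\big\}.
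$$

*Proof.* Rescale so that $s=1$, and put $\rho=\theta^\top\theta'=1-\delta^2$. Let $\phi$ be the standard normal density. Let $\ell_\theta(g,t)$ be the $\mathcal N(g^\top\theta,\sigma^2)$ density at $t$, divided by $\phi(t)$. Then
$$
\mathcal L_\theta=\frac1{m!}\sum_\pi\prod_i\ell_\theta(g_i,y_{\pi(i)}).
$$
Let $q_r(t,\cdot)$ be the density of $\mathcal N(rt,1-r^2)$. Two responses generated from the same $g$ by $\theta$ and $\theta'$, with independent noises, are standard normal with correlation $\rho$. Thus $\mathbb E_g[\ell_\theta(g,t)\ell_{\theta'}(g,t')]=q_\rho(t,t')/\phi(t')$, and
$$
\mathbb E_{\mathbb Q}[\mathcal L_\theta\mathcal L_{\theta'}1_{\mathcal E}]=\frac1{m!}\sum_\pi\int_{[-b,b]^m}\prod_iq_\rho(t_i,t_{\pi(i)})\,dt .
$$

The integral factors over the cycles of $\pi$. In a cycle of length $l$, extend all variables but one to the whole line. The kernels $q_r$ compose by multiplying their parameters, so the cycle contributes at most
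$$
\tau_l=\int_{-b}^bq_{\rho^l}(t,t)\,dt\le\min\Big\{\frac b{\sqrt{1-\rho^l}},\ \frac1{1-\rho^l}\Big\}.
$$
In particular $\tau_l\le b/\delta$. Since $b/\delta\ge1$, this proves the second bound.

Next, $1-\rho^l\ge\frac12\min\{l\delta^2,1\}$, so $\tau_l\le\sqrt2\,b/(\delta\sqrt l)+2$. The proportion of permutations with $c_l$ cycles of each length $l$ is $\prod_l1/(l^{c_l}c_l!)$. Hence the average over $\pi$ is at most
$$
\exp\Big(\sum_{l\le m}\frac{\tau_l}l\Big)\le\exp\Big(\frac{4b}\delta+2\log(em)\Big),
$$
where we used $\sqrt2\sum_{l\ge1}l^{-3/2}<4$. ∎

Without the truncation to $\mathcal E$, this calculation gives an exponent of order $\delta^{-2}$. The improvement to $b/\delta$ is what places the threshold at $\alpha=2$.

**Lemma 7.** *If $s\le2$ and $1/(2m)\le\sigma\le1$, then $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le C\sigma^{-1}\log m$ in every dimension.*

*Proof.* By Jensen's inequality and Lemma 6 with $\theta'=\theta$,
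$$
\mathbb E_\theta[1_{\mathcal E}\log\mathcal L_\theta]\le\log\big(1+\mathbb E_{\mathbb Q}[\mathcal L_\theta^21_{\mathcal E}]\big)\le C\sigma^{-1}\log m .
$$
Everywhere we have $\log\mathcal L_\theta\le m\log(s/\sigma)+\|y\|^2/(2s^2)$. By Cauchy–Schwarz, the complement of $\mathcal E$ therefore contributes at most $o(1)$. ∎

#### 2.4.6 Proof of Theorem 3

Put $X=m_\sigma\sigma^{-2}\log m$, with $X=\infty$ if $\sigma=0$. For a large constant $C_1$, let
$$
d=\min\big\{2m,\lceil(C_1X)^{1/(\alpha+1)}\rceil\big\},\qquad r=(d+1)^{-\alpha/2}.
$$
Then $r^2\ge c(X^{-\alpha/(\alpha+1)}+m^{-\alpha})$. If $\sigma\ge1/m$ then $X=m_\sigma^3\log m$, and otherwise $m_\sigma=m$. In both cases the hypothesis on $n$ gives $d+1\le n$.

Draw $\theta=e_1+rv$, where $e_1$ is the first coordinate vector and $v$ is uniform on the unit sphere of the coordinates $2,\dots,d+1$. This $\theta$ satisfies (2). It suffices to show that every estimator of $v$ errs by more than $1/4$ with probability at least $1/3$.

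*The case $d=2m$.* The relevant block of $G$ has a kernel of dimension $m$. Changing the sign of the component of $v$ in this kernel preserves both the prior and the data. That component has norm at least $1/2$ with high probability. So every estimator errs by at least $1/2$ with probability at least $1/2-o(1)$.

*The case $d<2m$.* We claim that the mutual information satisfies
$$
I(v;(G,y))\le Cr^2X.\tag{12}
$$
If $\sigma<1/m$, reveal the permutation. This gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{e_1})\le mr^2/(2\sigma^2)$, and (12) follows from Proposition B2(a).

If $\sigma\ge1/m$, we replace part of the noise by further copies of the signal. Let $q=\lfloor\sigma^2/(2r^2)\rfloor$. Consider a larger model, with a standard Gaussian design $G^+$, noise variance $\sigma^2-qr^2\ge\sigma^2/2$, and parameter
$$
\theta^+=(1,rv_1,\dots,rv_{q+1}),
$$
where the $v_j$ are independent copies of $v$. If the columns belonging to $v_2,\dots,v_{q+1}$ are hidden, they act as independent Gaussian noise of variance $qr^2$. We then recover the original model with $v=v_1$, apart from columns that are independent of everything else.

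By data processing, symmetry, Proposition B2 and Lemma 7,
$$
(q+1)\,I(v;(G,y))\le\sum_jI(v_j;(G^+,y))\le I(\theta^+;(G^+,y))\le C\sigma^{-1}\log m .
$$
Since $q+1\ge\sigma^2/(2r^2)$, this proves (12).

Finally, $r^2X\le d/C_1$, and $d\ge C_1^{1/(\alpha+1)}$. By Propositions B1 and B2(c), an estimator is within $1/4$ of $v$ with probability at most $8(Cd/C_1+\log2)/d$. This is below $1/2$ when $C_1$ is large. ∎

#### 2.4.7 Proof of Theorem 4

We use a prior with many scales, in which each block of coordinates hides the preceding one. Put
$$
\beta=\frac{2+\alpha}4,\qquad d_0=\lceil(\log m)^{4/(2-\alpha)}\rceil,\qquad d_j=2^jd_0 .
$$
Then $\alpha/2<\beta<1$ and $d_j^{1-\beta}\ge\log m$. Consequently,
$$
b\,d_j^\beta\le4d_j/\sqrt{\log m},\qquad\log m=o(d_0).\tag{13}
$$
Let $J$ be the largest index with $2d_J\le n$. Then $J\ge1$ and $d_J>n/4$. Draw
$$
\theta=e_1+\sum_{j=0}^Jd_j^{-\beta}v_j,
$$
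where the $v_j$ are independent and $v_j$ is uniform on the unit sphere of the coordinates $d_j+1,\dots,2d_j$.

Since $2\beta>\alpha$, we have $\sum_ii^\alpha\theta_i^2=1+o(1)$, so (2) holds. All such vectors have the same norm and nonnegative inner products, and $s\le2$. We show that $v_0$ cannot be estimated.

Suppose first that $\sigma>0$. Fix $v_0$, and let $\bar{\mathcal L}$ be the average of $\mathcal L_\theta$ over $v_1,\dots,v_J$. We claim that
$$
\mathbb E_{\mathbb Q}[\bar{\mathcal L}^21_{\mathcal E}]\le e^{o(d_0)}.\tag{14}
$$
The left-hand side is the average of the quantity in Lemma 6 over two draws $\theta,\theta'$ that share $v_0$ and are otherwise independent. In that lemma, $\delta\ge\max\{\sigma/2,\|\theta-\theta'\|/3\}$. We split according to the first index $j\ge1$ with $\|v_j-v_j'\|\ge1$.

*Such an index exists.* Then $\delta\ge d_j^{-\beta}/3$. If $j\ge2$, we also have $\|v_{j-1}-v'_{j-1}\|<1$, which has probability at most $e^{-d_j/16}$ by Proposition B1. By (13), the total contribution is at most
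$$
(em)^2\Big(e^{12bd_1^\beta}+\sum_{j\ge2}e^{12bd_j^\beta-d_j/16}\Big)=e^{o(d_0)}.
$$

*No such index exists.* Then $W=\|v_J-v_J'\|<1$, which has probability at most $e^{-d_J/8}$. If $\sigma\ge1/m$, the hypothesis on $n$ bounds the contribution by
$$
(em)^2e^{8b/\sigma-d_J/8}\le(em)^2 .
$$

If $\sigma<1/m$, then $d_J$ exceeds a large constant times $m\log m$. Proposition B1 gives
$$
\mathbb E[W^{-2m}1_{W<1}]\le\frac{d_J-1}{d_J-1-2m}\le2 .
$$
We use the second bound of Lemma 6 with $\delta\ge W/(3d_J)$. By Cauchy–Schwarz, the contribution is at most $\sqrt2\,(3bd_J)^me^{-d_J/16}\le1$. This proves (14).

Now let $\tilde v$ be any estimator of $v_0$. Under $\mathbb Q$ the data carry no information about $v_0$, so $\|\tilde v-v_0\|\le1/4$ has probability at most $e^{-d_0/8}$. By Cauchy–Schwarz and (14), its probability in the actual model is at most
$$
2m^{-7}+\big(e^{o(d_0)}e^{-d_0/8}\big)^{1/2}=o(1).\tag{15}
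$$

The bound (15) is uniform over $0<\sigma<1/m$, and it extends to $\sigma=0$. Indeed, $d_J>m$ in this case, so $G\theta$ has a density conditionally on $(G,v_0)$. Hence the law of $(v_0,G,y)$ converges in total variation to the noiseless law as $\sigma\to0$.

Thus every estimator of $\theta$ errs, with high probability under the prior, by at least $d_0^{-\beta}/4\ge(\log m)^{-4/(2-\alpha)}$. The same then holds for some fixed $\theta$ in the support of the prior. ∎

## 3 Algorithm: Frequency Marching with Alternating Minimization

### 3.1 Algorithm Design

Algorithm 1 collects the steps. The only global search is in line 2, and it takes place in fewer than $\log m$ dimensions whatever the value of $n$. All other coordinates are found by gradient steps. The last two lines are needed only in the setting of Theorem 2.

**Algorithm 1.** Input: $A$, $y$, an exponent $\alpha>2$ and a noise bound $\sigma$.

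1. Orthonormalize $a_1,\dots,a_{k(K_*)}$, in this order, with respect to $\hat\Sigma$.
2. Set $x\leftarrow\operatorname{argmax}_{x\in\mathcal G}T_{K_0}(x)$.
3. For each $K\in\mathcal K$ in increasing order, compute $p_\omega(e^{\mathrm iy})$ for $\omega\in\Omega_K$, and repeat $x\leftarrow F_K(x)$ a total of $\lceil\log m\rceil$ times.
4. Output $\hat\xi=x$.
5. Repeat $\lceil2\log m\rceil$ times: $\Pi\leftarrow\operatorname{argmin}_\Pi\|\Pi y-Ax\|$, then $x\leftarrow\operatorname{argmin}_x\|\Pi y-Ax\|$.
6. Output $\Pi$ and $x$.

### 3.2 Complexity

We count arithmetic operations, comparisons and evaluations of elementary functions.

**Preprocessing.** Line 1 amounts to forming $A'B_{k_*}$ and computing its QR factorization. This costs $O(mnk_*)$, where $k_*\le\min\{m,n\}$. In the resulting coordinates the preconditioner in (5) is the identity on $V_k$.

**Initialization.** The grid has at most
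$$
(5K_0^2+1)^{k(K_0)}=\exp\big(O(K_0^{3/(\alpha+1)}\log K_0)\big)
$$
points. This is $m^{o(1)}$, because $3/(\alpha+1)<1$. Each evaluation of the score costs $m^{1+o(1)}$.

**Marching.** The power sums for $\Omega_K$ are the first $N$ Taylor coefficients of
$$
\sum_j\frac{e^{\mathrm iKy_j}}{1-e^{\mathrm iy_j}X}.
$$
A gradient requires the values of one polynomial of degree less than $N$ at the points $e^{\mathrm ia_i^\top x}$, and two matrix–vector products. Both polynomial computations cost $O(m\log^2m)$ [18, Chs. 9–10]. So each of the $O(\log^2m)$ steps costs $O(mk_*+m\log^2m)$.

The total is $O(mn\min\{m,n\})+m^{1+o(1)}$, as stated in Theorem 1. Line 5 fits within the same bound, since one factorization of $A$ serves for all rounds.

## 4 Conclusions

A shuffled sample viewed at resolution $1/K$ is worth about $K$ matched samples, up to a maximum of $m$. When the spectrum decays faster than $j^{-2}$, this is always enough to pass to the next resolution. The factorial cost of the algebraic approach is then replaced by the cost of least squares, and the error is optimal up to logarithms. When the decay is slower and the dimension is large, no method achieves a polynomial rate.

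The critical case $\alpha=2$ remains open. Our results also give no efficient algorithm for an isotropic design with an unrestricted regression vector. Finally, the guarantees are asymptotic, and we have neither optimized the logarithmic factors nor evaluated the algorithm numerically.

## Appendix A: Random matrices and empirical processes

In A1 and A2 the rows are independent, centered, isotropic and satisfy the first condition in (1).

**Proposition A1** ([19, Thm. 4.6.1]). *If $G$ is $p\times k$, then with probability at least $1-2e^{-t^2}$ every unit vector $x$ satisfies $\big|\|Gx\|-\sqrt p\big|\le C(\sqrt k+t)$.*

The Gaussian width of a set $\mathcal U$ is $w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\gamma^\top u$, where $\gamma$ is a standard Gaussian vector.

**Proposition A2** ([19, Thm. 9.4.7]). *Let $\mathcal U$ be a set of unit vectors, and let $G$ have $k\ge Cw(\mathcal U)^2$ rows. Then $\ker G$ misses $\mathcal U$ with probability at least $1-2e^{-ck}$.*

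**Proposition A3** (symmetrization and Dudley's inequality [19, Chs. 6, 8]). *Let the $X_i$ be i.i.d. Suppose that the vectors $(f(X_i))_i$, $f\in\mathcal F$, have norm at most $D$ and Euclidean covering numbers $\mathcal N(\eta)$, both of which may depend on the sample. Then*
$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\le C\,\mathbb E\Big[D+\int_0^D\sqrt{\log\mathcal N(\eta)}\,d\eta\Big].
$$

**Proposition A4** (Bernstein's inequalities; for (a) see [20, Ch. 2]).

*(a) Consider $p\ge2$ sums. Suppose that each has independent centered terms of modulus at most $u$ and total variance at most $v$. Then the expected maximum modulus of the sums is at most $C(\sqrt{v\log p}+u\log p)$.*

*(b) A trigonometric polynomial $f$ of degree at most $d$ satisfies $\sup|f'|\le d\sup|f|$.*

## Appendix B: Spherical caps and mutual information

**Proposition B1.** *Let $v$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $v'$ be a fixed unit vector. Then*
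$$
\mathbb P(\|v-v'\|<1)\le e^{-d/8},\qquad\mathbb P(\|v-v'\|\le t)\le t^{d-1}\quad(0\le t\le1).
$$
*In particular, every ball of radius $1/4$ has mass at most $e^{-d/8}$.*

The first bound is [21, Lemma 2.2]. The second holds because a cap of angular radius $\vartheta\le\pi/2$ has mass at most $\frac12\sin^{d-1}\vartheta$. To see this, substitute $\sin u=\sin\vartheta\sin u'$ in $\int_0^\vartheta\sin^{d-2}u\,du$.

**Proposition B2** ([22]). *Let $Y$ denote the data.*

*(a) For every law $\mathbb Q$, we have $I(v;Y)\le\mathbb E_v\mathrm{KL}(\mathbb P_{Y|v}\|\mathbb Q)$.*

*(b) If $v_1,\dots,v_q$ are independent, then $\sum_jI(v_j;Y)\le I((v_1,\dots,v_q);Y)$.*

*(c) If every ball of radius $r$ has prior mass at most $p<1$, then every estimator is within $r$ of $v$ with probability at most $(I(v;Y)+\log2)/\log(1/p)$.*

## References

[1] M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi and H. Choi, "An algebraic-geometric approach for linear regression without correspondences," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1810.05440.

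[2] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] A. Pananjady, M. J. Wainwright and T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] D. Hsu, K. Shi and X. Sun, "Linear regression without correspondence," *NeurIPS*, 2017.

[5] A. Andoni, D. Hsu, K. Shi and X. Sun, "Correspondence retrieval," *COLT*, 2017.

[6] M. Slawski and E. Ben-David, "Linear regression with sparsely permuted data," *Electron. J. Stat.*, vol. 13, 2019.

[7] H. Liu and A. Scaglione, "Shuffled linear regression via spectral matching," arXiv:2410.00078, 2024.

[8] A. Abid, A. Poon and J. Zou, "Linear regression with shuffled labels," arXiv:1705.01342, 2017.

[9] H. Liang, J. Lu, M. C. Tsakiris and L. Zhi, "A field-theoretic view of unlabeled sensing," arXiv:2303.01175, 2023.

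[10] L. Lufkin, Y. Wu and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[11] S. Gong, Y. Wu and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

[12] Z. Li, "A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials," preprint, 2025.

[13] A. Chen, C. Gentile, H. Kaplan and T. Koren, "Supervised learning with hidden correspondences," arXiv:2612.02241, 2026.

[14] A. Barnett, L. Greengard, A. Pataki and M. Spivak, "Rapid solution of the cryo-EM reconstruction problem by frequency marching," *SIAM J. Imaging Sci.*, vol. 10, 2017.

[15] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, "Random sections of ellipsoids and the power of random information," *Trans. Amer. Math. Soc.*, vol. 374, 2021.

[16] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

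[17] S. Jiao, Y. Wu and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619, 2025.

[18] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[22] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
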